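# Solving Directed Principal Component Analysis with Four Scalars and One PCA

Claude

*Autonomous unpublished manuscript*

Directed PCA, due to Kao and Van Roy (2014), fits a factor model by trading penalized likelihood against the in-sample payoff of a quadratic decision problem. Their main theorem identifies the estimate as the fixed point of a nonlinear map on $M\times M$ matrices, and they leave the convergence of their algorithm open. We prove that, in every dimension, the estimate is an explicit function of *four scalars*, which form the unique admissible solution of four scalar equations. This leads to a globally convergent algorithm. It performs one ordinary PCA, followed by work that is nearly linear in the size of the data and polylogarithmic in accuracy and conditioning. We also show that the linear-in-dimension advantage of directed PCA for aligned objectives, previously derived under the assumption that sample and true covariances coincide, holds in expectation with random samples.

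*Subject classifications:* principal component analysis; covariance matrix estimation; convex optimization; generalized eigenvalues; portfolio management.

## 1. Introduction

We study the estimation of an $M\times M$ covariance matrix from $N$ samples when the estimate will be used in a quadratic decision problem, such as portfolio selection. If the decision is ignored, a factor model with uniform residual variances can be fitted in closed form by thresholding the eigenvalues of the sample covariance matrix. This holds both under a rank constraint (Tipping and Bishop 1999) and under a trace penalty (Kao and Van Roy 2013).

Directed PCA (Kao and Van Roy 2014) adds the in-sample payoff of the decision to the trace-penalized likelihood. Theorem 1 of that paper shows that the estimate is still obtained by thresholding, but the matrix being thresholded depends on the unknown $M$-dimensional decision. The accompanying algorithm repeats PCA at every iteration and has no convergence guarantee. General convex optimization methods apply, but their standard iteration bounds are polynomial in the dimension, the conditioning, or the inverse accuracy.

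Our main result removes all but four of the unknowns. We border the sample covariance matrix with one artificial variable, shift its variance in the direction of the objective, and threshold it against a noise floor that has been lowered in that direction. The directed PCA estimate is a Schur complement of the result plus a rank-one term. The lowered floor may be indefinite, and the theorem covers that case. Our second result finds the scalars by nested one-dimensional searches. To our knowledge, neither a reduction to a bounded number of unknowns nor a complexity bound of this kind was previously available.

Three lines of earlier work are relevant. The first concerns supervised versions of PCA. Some least-squares formulations reduce to an eigenproblem (de Jong and Kiers 1992, Carson et al. 2022), while others are solved iteratively (Ritchie et al. 2020). Recent decision-focused covariance estimators train predictive models on a portfolio loss (see Wang and Wang 2026). These works optimize objectives other than that of directed PCA.

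The second line supplies our tools. Thresholding generalized eigenvalues is classical in likelihood estimation of ordered covariance matrices (Anderson et al. 1986, Calvin and Dykstra 1991). For positive definite matrices, the operation we call the join also appears in Allamigeon et al. (2016). Solving an optimization problem by tuning a bordered eigenproblem is familiar from trust-region methods (Rendl and Wolkowicz 1997, Sorensen 1997), and the secular equations involved are standard (Golub 1973). Our contribution is the reduction of directed PCA to this setting and the analysis of the resulting search.

The third line studies PCA with fixed sample size and growing dimension (Jung et al. 2012) and its effect on quadratic programs (Goldberg et al. 2022, Gurdogan and Shkolnik 2024). We use its description of sample eigenvectors in our statistical result.

Section 2 states the problem. Section 3 gives the exact solution and the algorithm, and §4 covers nonuniform residuals. Section 5 treats random samples, and §6 concludes. All proofs are in the appendix.

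## 2. Problem Formulation

Let $x_{(1)},\dots,x_{(N)}$ be samples from $\mathcal N(0,\Sigma_*)$, and let $S=\frac1N\sum_i x_{(i)}x_{(i)}^{\mathrm T}$. Given an objective vector $c\ne0$, an estimate $\Sigma$ leads to the decision $u=\frac12\Sigma^{-1}c$. Its out-of-sample payoff is $\mathcal G(\Sigma)=c^{\mathrm T}u-u^{\mathrm T}\Sigma_*u$.

Directed PCA has a trace penalty $\lambda>0$ and a weight $\gamma>0$ on in-sample payoff. Put $\tau=2\lambda/N$ and $\alpha=\gamma|c|^2/2$, and then rescale $c$ to unit length. Throughout, we write
$$C=cc^{\mathrm T},\qquad P=\Sigma^{-1},\qquad p=Pc.$$
In this notation, problem (13) of Kao and Van Roy (2014) is
$$\min_{0\prec P\preceq vI}\ f(P,v)=-\log\det P+\operatorname{tr}(PS)+\tau(Mv-\operatorname{tr}P)+\alpha(p^{\mathrm T}Sp-2c^{\mathrm T}p).\tag{1}$$
The objective is strictly convex in $P$, and any solution has $v=\|P\|$. There is therefore at most one solution, whose covariance matrix we denote by $\Sigma_\gamma$.

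Let
$$\Omega=\Sigma+\tau I-S-\alpha\big(c(Sp-c)^{\mathrm T}+(Sp-c)c^{\mathrm T}\big).$$
The necessary and sufficient KKT conditions, (A1)–(A4) in their paper, are
$$\Sigma\succeq I/v,\qquad \Omega\succeq0,\qquad(\Sigma-I/v)\,\Omega=0,\tag{2}$$
$$\operatorname{tr}\Sigma=\operatorname{tr}S+2\alpha(c^{\mathrm T}Sp-1).\tag{3}$$
Their Theorem 1 expresses these conditions as the fixed-point equation
$$\Sigma=\mathscr F_\lambda\Big(S+\alpha\big(c(Sp-c)^{\mathrm T}+(Sp-c)c^{\mathrm T}\big)\Big).$$
Here $\mathscr F_\lambda$ replaces each eigenvalue $a$ by $\max\{a-\tau,1/v\}$, with $v$ chosen to preserve the trace. Setting $\gamma=0$ gives the undirected estimate $\Sigma_{\mathrm{UTM}}=\mathscr F_\lambda(S)$.

## 3. Estimation Algorithms: Uniform Residual Case

The results of this section hold for every data set.

### 3.1. Thresholding Against an Indefinite Floor

We first apply PCA to the samples projected onto $c^\perp$. This gives an orthonormal basis $e_1,\dots,e_{M-1}$ of $c^\perp$ with $e_i^{\mathrm T}Se_j=0$ for $i\ne j$. Let
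$$d_i=e_i^{\mathrm T}Se_i,\qquad b_i=e_i^{\mathrm T}Sc.$$
Number the basis so that $b_i\neq0$ exactly when $i<n$, with $d_1\le\dots\le d_{n-1}$. Let $\mathcal K=\operatorname{span}\{c,e_1,\dots,e_{n-1}\}$. Since $b_i\ne0$ forces $d_i>0$, we have $n\le m+1$, where $m=\min\{M,N\}$.

The subspace $\mathcal K$ is invariant under $S$. The restriction $S_{\mathcal K}$ is an *arrowhead* matrix: it is diagonal apart from the row and column of $c$.

**Definition 1.** A pair $(H,J)$ of symmetric matrices is *admissible* if $A=(1-s)H+sJ\succ0$ for some $s\in(0,1)$. Its *join* is
$$H\vee J=J+A^{1/2}\big(A^{-1/2}(H-J)A^{-1/2}\big)_+A^{1/2},\tag{4}$$
where $(\cdot)_+$ replaces negative eigenvalues by zero.

In words, we diagonalize $H$ and $J$ by a common congruence and keep the larger of each pair of diagonal entries. Lemma 1 in the appendix shows that the join is positive definite and independent of $s$.

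### 3.2. The Exact Solution

Consider $\theta=(v,q,r,k)$ with $0<q\le v$, $r\ge1$ and $k\in\mathbb R$. Put
$$\beta=\frac{\alpha}{1+\alpha q},\qquad t=\beta\sqrt{\tau r/\alpha},$$
and define two matrices on $\mathcal K\oplus\mathbb R$:
$$H=\begin{bmatrix}S_{\mathcal K}-\tau I+kC&tc\\ tc^{\mathrm T}&0\end{bmatrix},\qquad J=\begin{bmatrix}I/v-\beta C&0\\0&1/v\end{bmatrix}.$$
Call $\theta$ admissible if $(H,J)$ is. In that case, partition $Y=H\vee J$ in the same way and define, on $\mathcal K\oplus\mathcal K^\perp$,
$$\Sigma(\theta)=\big(Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}+\beta C\big)\ \oplus\ \operatorname{diag}\big(\max\{d_i-\tau,1/v\}\big)_{i\ge n}.\tag{5}$$

**Theorem 1.** *The pair $(\Sigma^{-1},v)$ solves (1) if and only if $\Sigma=\Sigma(\theta)$ for an admissible $\theta=(v,q,r,k)$ that satisfies*
$$\begin{aligned}q&=c^{\mathrm T}p,\\ r&=1+\tau\alpha\,(vq-|p|^2),\\ k&=\tau\beta v+\frac{\beta^2}{\alpha}\,(r-2-\alpha\,p^{\mathrm T}Sp),\\ \operatorname{tr}\Sigma(\theta)&=\operatorname{tr}S+2\alpha(c^{\mathrm T}Sp-1),\end{aligned}\tag{6}$$
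*where $p=\Sigma(\theta)^{-1}c$. These four equations have exactly one admissible solution if (1) has a solution, and none otherwise.*

Thus the whole estimate can be rebuilt from the residual variance and three summaries of the decision: its expected return, its length, and its in-sample variance.

The construction has a simple origin. If $c^{\mathrm T}Pc=q$, then $(\Sigma-\beta C)^{-1}=P+\alpha pp^{\mathrm T}$. Lowering one variance therefore absorbs the payoff term $\alpha p^{\mathrm T}Sp$ into the likelihood. The same substitution in the trace penalty leaves a remainder $\tau\alpha|p|^2$, which the artificial variable accounts for.

For generic data, the decision has a formula that involves only the zeros of one rational function.

**Corollary 1.** *Let $\theta$ be the solution of (6). Suppose that $\beta v\ne1$ and that $0,d_1-\tau,\dots,d_{n-1}-\tau$ are distinct. Then*
$$\psi(z)=(1-\beta v)z-(c^{\mathrm T}Sc-\tau+k)-\sum_{i<n}\frac{b_i^2}{z-d_i+\tau}-\frac{t^2}{z}$$
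*has $n+1$ distinct real zeros, and*
$$\Sigma_\gamma^{-1}c=\frac1{1+\alpha q}\sum_{z:\,\psi(z)=0}\frac{c+\sum_{i<n}b_ie_i/(z-d_i+\tau)}{\max\{z\psi'(z),\ \psi'(z)/v\}}.$$

For example, take $M=2$, $\tau=\alpha=1$, $c^{\mathrm T}Sc=1.3566$, $b_1=1.0444$ and $d_1=1.92$. Up to rounding, $\theta=(1,\,0.82,\,1.09,\,0.090)$, and the zeros of $\psi$ are $-1$, $0.253$ and $2.659$. The formula gives $\Sigma_\gamma^{-1}c=0.82c-0.24e_1$.

### 3.3. Finding the Four Scalars

Algorithm 1 determines the scalars by nested searches. The appendix specifies the tolerance $\delta$, the bracket for $k$, and a perturbation of size $\delta$ that keeps $b_1$ away from zero.

**Algorithm 1** (Directed PCA from one PCA)

1. Compute the $d_i$ and $b_i$ from a thin singular value decomposition of the projected data.
2. Run ternary search over $q$, and for each $q$ run ternary search over $v-q$. Score each pair by the least objective value found in Steps 3 and 4.
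3. For each $(v,q)$, bisect on $r\in[1,1+\tau\alpha v^2]$. Keep the upper half if the candidate from Step 4 has $1+\tau\alpha(vq-|p|^2)>r$, and the lower half otherwise.
4. For each $(v,q,r)$, bisect on $k$ until $c^{\mathrm T}(H\vee J)^{-1}c$ equals or slightly exceeds $q(1+\alpha q)$. Add to $\Sigma(\theta)$ the multiple of $C$ that makes $c^{\mathrm T}\Sigma^{-1}c=q$, and record the result as a candidate.
5. Return the candidate with the least objective value.

We count operations in exact real arithmetic, including square roots and logarithms, and treat eigendecompositions as exact.

**Theorem 2.** *Suppose (1) has a solution, and let $\kappa\ge2$ be a known upper bound on $M$, $\tau$, $\alpha$, $\|S\|$, $\|\Sigma_\gamma\|$ and $\|\Sigma_\gamma^{-1}\|$. Let $\varepsilon\in(0,1)$ and $\ell=\log(\kappa/\varepsilon)$. Algorithm 1 returns, in factored form, a feasible $(P,v)$ with*
$$f(P,v)\le\min f+\varepsilon,\qquad\|P-\Sigma_\gamma^{-1}\|_F\le5\kappa\sqrt\varepsilon.$$
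*It uses one thin singular value decomposition of an $M\times N$ matrix, $O(\ell^5)$ eigendecompositions of symmetric arrowhead matrices of order at most $m+2$, and $O(MN+m^2\ell^5)$ other operations.*

An arrowhead eigendecomposition of this order is computed to working precision in $O(m^2)$ operations (Gu and Eisenstat 1995), and $m^2\le MN$. Everything after the initial PCA is therefore nearly linear in the size of the data. No eigengap is needed, $S$ may be singular, and the same PCA serves every $\lambda$ and $\gamma$.

## 4. Estimation Algorithms: Nonuniform Residual Case

For nonuniform residual variances, Kao and Van Roy (2014) first estimate a diagonal scaling. They then apply the uniform-residual method to the scaled samples and the scaled objective vector. Theorems 1 and 2 apply unchanged to every instance of (1) in this second stage. We make no claim about the first stage, which is a separate nonconvex problem.

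## 5. Analysis

Proposition 2 of Kao and Van Roy (2014) shows that directed PCA can improve on $\Sigma_{\mathrm{UTM}}$ by an amount linear in $M$ when $N$ is fixed and $c$ is aligned with a factor. It assumes $S=\Sigma_*$, which cannot hold once $M>N$. We now remove that assumption.

With actual samples, $\gamma$ cannot be sent to infinity at fixed $M$. Indeed, if $Sx=0$ and $c^{\mathrm T}x\ne0$, then for large $\gamma$ the objective is unbounded below along $P=I+\xi xx^{\mathrm T}$. We therefore let $\gamma$ grow with $M$.

Let $\Lambda$ be the sum of the eigenvalues of $S$, each truncated above at $\tau$. Define $\hat\Sigma=\Sigma_\gamma$ if $\Lambda\ge4\alpha$, and $\hat\Sigma=\Sigma_{\mathrm{UTM}}$ otherwise. In the first case (1) has a solution, and in the setting below this case has probability tending to one.

**Proposition 1.** *Fix $N\ge K\ge1$ and $\sigma_*,\vartheta>0$. Let $\Sigma_*$ have $K$ eigenvalues $l_i$ with $l_i/M\to\vartheta\sigma_*^2/N$, and let all others equal $\sigma_*^2$. Let $c$ be a unit vector in the span of the $K$ leading eigenvectors. If $\lambda=M\sigma_*^2$, $\gamma\to\infty$ and $\gamma/M\to0$, then for independent samples*
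$$\liminf_{M\to\infty}\frac{\mathrm E[\mathcal G(\hat\Sigma)-\mathcal G(\Sigma_{\mathrm{UTM}})]}{M}\ \ge\ \frac{\vartheta N}{4K\sigma_*^2}\,\mathrm E\Big[D^{-2}\sum_{i\le K:\ z_i<2}(1-z_i^{-2})\Big]>0.$$
*Here $z_1,\dots,z_K$ are the eigenvalues of $I+\vartheta\,\Xi\Xi^{\mathrm T}/N$ for a $K\times N$ standard Gaussian matrix $\Xi$, and $D=N-K+\sum_{i\le K}\min\{z_i,2\}$.*

The regime of Kao and Van Roy is $\vartheta=2$. Like their result, ours compares the two estimators. It does not assert that either approaches the payoff attainable with $\Sigma_*$ known.

## 6. Conclusion

Directed PCA can be written explicitly in terms of four scalars, and solved to high accuracy with one PCA and nearly linear additional work. Theorem 2 is a worst-case bound in exact arithmetic. We have not optimized its exponent, analyzed rounding errors, or measured running times. Applying Newton's method directly to (6) may be faster in practice. It would also be interesting to find a similar reduction for several objective vectors at once.

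## Appendix A. Proof

We first prove three lemmas. We identify $c$ with $(c,0)\in\mathcal K\oplus\mathbb R$, and likewise for $C$.

**Lemma 1.** *Let $(H,J)$ be admissible. Then $H\vee J\succ0$, and for $Y\succ0$ the following are equivalent:*

*(i) $Y=H\vee J$;*

*(ii) $Y\succeq H$, $Y\succeq J$ and $(Y-J)Y^{-1}(Y-H)=0$;*

*(iii) $Y$ minimizes $\Phi(Y)=\log\det Y+\operatorname{tr}(Y^{-1}H)$ over $\{Y\succ0:Y\succeq J\}$.*

*In that case there is a matrix $W$ with $Y=WW^{\mathrm T}$, $H=W\operatorname{diag}(h)W^{\mathrm T}$, $J=W\operatorname{diag}(j)W^{\mathrm T}$ and $\max\{h_i,j_i\}=1$ for all $i$.*

**Proof.** On the feasible set, $\operatorname{tr}(Y^{-1}J)$ is at most the dimension. Hence
$$\Phi(Y)\ge\log\det Y+\operatorname{tr}(Y^{-1}A)/(1-s)-\text{const}.$$
The right side has compact sublevel sets in the positive definite cone, so a minimizer exists. At a minimizer, the gradient $Y^{-1}(Y-H)Y^{-1}$ is positive semidefinite and orthogonal to $Y-J$. Thus (iii) implies (ii).

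Under (ii), the matrices $I-Y^{-1/2}JY^{-1/2}$ and $I-Y^{-1/2}HY^{-1/2}$ are positive semidefinite with product zero. They commute, and a common eigenbasis gives $W$. Then $A=W\operatorname{diag}(a)W^{\mathrm T}$ with all $a_i>0$, and $A^{-1/2}W\operatorname{diag}(a)^{1/2}$ is orthogonal. So (4) equals $J+W\operatorname{diag}((h-j)_+)W^{\mathrm T}=Y$, which is (i).

Since (i) determines $Y$ and a minimizer exists, the three statements are equivalent. ∎

In the next two lemmas, $S$, $\Sigma$ and $P$ act on $\mathcal K$, and $(v,q,r)$ is fixed. Let $q'=q(1+\alpha q)$, so that $1/q'=1/q-\beta$. Define
$$\mathcal P=\{P:0\prec P\preceq vI,\ c^{\mathrm T}Pc=q\},\qquad\mathcal Y=\{Y\succ0:Y\succeq J,\ c^{\mathrm T}Y^{-1}c=q'\}.$$
With $F=\Sigma-I/v$, put
$$f_0(P)=-\log\det P+\operatorname{tr}(P(S-\tau I))+\alpha p^{\mathrm T}Sp,$$
$$X(P)=\tau\alpha(vq-|p|^2)=\tau\alpha v\,p^{\mathrm T}Fp,$$
$$B(X,r)=\min_{0<y\le r}\Big\{\big(\sqrt X-\sqrt{r-y}\big)^2+y-1-\log y\Big\}.$$
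On $\mathcal P$ we have $0\le X\le\tau\alpha v^2$. Clearly $B\ge0$, and the choice $y=r-X$ gives
$$B(X,r)\le(1+X-r)^2\quad\text{if }|1+X-r|\le\tfrac12.\tag{A1}$$

Every $Y\succ0$ can be written uniquely as
$$Y=\begin{bmatrix}\Sigma-\beta C+\omega ww^{\mathrm T}&\omega w\\\omega w^{\mathrm T}&\omega\end{bmatrix},\qquad Y^{-1}=\begin{bmatrix}P'&-P'w\\-w^{\mathrm T}P'&\omega^{-1}+w^{\mathrm T}P'w\end{bmatrix},\tag{A2}$$
with $\omega>0$ and $P'=(\Sigma-\beta C)^{-1}\succ0$. This $\Sigma$ is the first block in (5).

By the Sherman–Morrison formula, adding $\xi C$ to a matrix $\Sigma$ adds $\xi$ to $1/(c^{\mathrm T}\Sigma^{-1}c)$. Hence $c^{\mathrm T}Y^{-1}c=q'$ if and only if $c^{\mathrm T}Pc=q$. In that case
$$P'=P+\alpha pp^{\mathrm T},\qquad p':=P'c=\frac\alpha\beta\,p,\qquad t^2p'^{\mathrm T}Fp'=\frac{rX(P)}v.\tag{A3}$$
Also, every $\Sigma\succ0$ with $c^{\mathrm T}Pc=q$ has $\Sigma-\beta C\succ0$, because $\beta q<1$.

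**Lemma 2.** *(a) $Y\in\mathcal Y$ if and only if $P\in\mathcal P$, $v\omega\ge1$ and $ww^{\mathrm T}\preceq(v-1/\omega)F$.*

*(b) For $P\in\mathcal P$, the minimum of $\Phi(Y)$ over these $(w,\omega)$ is $f_0(P)+B(X(P),r)$ plus a constant independent of $P$. If $r=1+X(P)$, it is attained by any feasible pair with $v\omega=r$ and $tw^{\mathrm T}p'=X(P)$.*

**Proof.** The last diagonal entry of $Y-J$ is $\omega-1/v$. If it is zero, $Y\succeq J$ means $w=0$ and $F\succeq0$. If it is positive, the Schur complement is $F-ww^{\mathrm T}/(v-1/\omega)$. This proves (a).

We have $\det Y=\omega(1-\beta q)\det\Sigma$. Together with (A2) and (A3), this gives
$$\Phi(Y)=f_0(P)+X(P)+\log(v\omega)-2tw^{\mathrm T}p'+\text{const}.$$
Put $y=r/(v\omega)\in(0,r]$. By (a) and (A3), the largest feasible value of $tw^{\mathrm T}p'$ is
$$t\sqrt{(v-1/\omega)\,p'^{\mathrm T}Fp'}=\sqrt{(r-y)X}.$$
The expression $X-\log y-2\sqrt{(r-y)X}$ differs from the one defining $B$ by the constant $r-1$. When $r=1+X$, the choice $y=1$ gives $B=0$. ∎

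**Lemma 3.** *Suppose $q<v$.*

*(a) There is an admissible $k$ for which $H\vee J\in\mathcal Y$.*

*(b) Let $\Theta\ge2$ bound $n$, $\|S\|$, $\tau$, $\alpha$, $r$, $v$, $1/q$, $1/(v-q)$ and, if $n>1$, $1/|b_1|$. For $\delta\in(0,1)$, one can find $P\in\mathcal P$ such that*
$$f_0(P)\le f_0(Q)+B(X(Q),r)+\delta\quad\text{for all }Q\in\mathcal P.\tag{A4}$$
*Computing $P$, $f_0(P)$ and $X(P)$ takes $O(\log^2(\Theta/\delta))$ arrowhead eigendecompositions, with $O(n^2)$ further operations for each.*

**Proof.** Call a quantity *moderate* if its absolute value is at most $\Theta^{O(1)}$, and *nonnegligible* if it is at least $\Theta^{-O(1)}$. All exponents are absolute constants. For admissible $k$, write $Y=H\vee J$ and $q_k=c^{\mathrm T}Y^{-1}c$. Call $k$ *high* if it is admissible and $q_k<q'$.

For high $k$ we have $Y\succeq J$ and $Y\succeq C/q'$, so
$$(1+\beta q')Y\succeq J+\beta C=I/v.\tag{A5}$$
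In particular, $\|Y^{-1}\|$ is moderate.

*Step 1: a bracket.* The matrix $H+v(\tau+1)J$ is at least $I$ on the hyperplane orthogonal to $c$. Its Schur complement in direction $c$ is $k$ plus a moderate term. For large $k$ it is therefore a positive multiple of a convex combination $A\succ0$ of $H$ and $J$. Since $Y\succeq A$, we get $q_k\le c^{\mathrm T}A^{-1}c$, and some moderate $k_+$ is high.

For the other end, let $Y_1$ be the diagonal matrix that agrees with $J$ except in direction $c$, where its entry is
$$1/q_1=\max\{1/v-\beta,\ 1/(2q')\}.$$
Then $Y_1\succeq J$, and $q_1-q'$ is nonnegligible because $1/q'-1/q_1=\min\{1/q-1/v,\ 1/(2q')\}$.

The quantity $\Phi(Y_1)-kq_1$ is moderate. If $k$ is high, (A5) gives a moderate lower bound on $\Phi(Y)-kq_k$. Thus $\Phi(Y)\le\Phi(Y_1)$ implies $k(q_1-q_k)\ge-\Theta^{O(1)}$. Hence every high $k$ exceeds some moderate $k_-$.

*Step 2: high points are well conditioned.* We show that every high $k\le k_+$ satisfies
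$$(1-s)H+sJ\succeq\mu I\quad\text{for some }s\in(0,1),\tag{A6}$$
where $\mu$ is nonnegligible and independent of $k$.

Take $W,h,j$ from Lemma 1. Since $h_i^2+j_i^2\ge1$, we have $Y\preceq HY^{-1}H+JY^{-1}J$. So $\|Y\|$ is moderate, and all $|h_i|,|j_i|$ are at most some moderate $\Gamma\ge1$.

Let $\eta=\max\{0,-\min_ij_i\}$. On the hyperplane orthogonal to $c$, the matrix $J+\eta H$ is diagonal, with entries $1/v$ and $1/v+\eta(d_i-\tau)$. We claim that these are all at least some nonnegligible $\mu_1$. It suffices to treat $\rho=1/v+\eta(d_1-\tau)$ when $\eta>0$ and $n>1$.

Let $x$ be the column of $W^{-\mathrm T}$ whose index has $j_i=-\eta$, and hence $h_i=1$. Then $(J+\eta H)x=0$ and $x^{\mathrm T}Jx<0$. These two facts give
$$\rho\,e_1^{\mathrm T}x=-\eta b_1\,c^{\mathrm T}x,\qquad|x|^2<\beta v\,(c^{\mathrm T}x)^2,$$
so $|\rho|\ge\eta|b_1|/\sqrt{\beta v}$. By admissibility, $J+\eta'H\succ0$ for some $\eta'>0$, and evaluating this form at $x$ shows $\eta'>\eta$. Thus $\rho$ lies between the positive numbers $1/v$ and $1/v+\eta'(d_1-\tau)$. Consequently
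$$\rho\ge\max\big\{\eta|b_1|/\sqrt{\beta v},\ 1/v-\eta\tau\big\}.$$
The second term is nonnegligible if $\eta\le1/(2\tau v)$, and the first is otherwise. This proves the claim.

The numbers $j_i+\eta h_i$ are the eigenvalues of $J+\eta H$ relative to $Y$. By the Courant–Fischer theorem, all but at most one are at least $\mu_2=\min\{\mu_1/\|Y\|,\frac12\}$. An exceptional index has $h_i=1$ and $j_i+\eta h_i\ge0$: if $\eta>0$ it is the index of $x$, and if $\eta=0$ it has $0\le j_i<\frac12$. With $\zeta=\mu_2/(2\Gamma)$, it follows that $J+(\eta+\zeta)H\succeq\zeta Y$. Dividing by $1+\eta+\zeta$ and using (A5) proves (A6).

If $k$ changes by at most $\mu/2$, the same $s$ gives $A\succeq\mu I/2$. On this range, $A^{\pm1/2}$ are Lipschitz in $k$ with moderate constants, and $(\cdot)_+$ is nonexpansive in the Frobenius norm. By (4) and $Y\succeq A$, both $Y$ and $Y^{-1}$ are Lipschitz there with moderate constants.

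*Step 3: bisection.* To test whether $k\in[k_-,k_+]$ is high, maximize the concave function $s\mapsto\lambda_{\min}((1-s)H+sJ)$ to accuracy $\mu/4$ by ternary search. This takes $O(\log\Theta)$ arrowhead eigendecompositions. If the value found is below $\mu/4$, then $k$ is not high, by (A6). Otherwise compute $q_k$ from (4).

Bisect $[k_-,k_+]$, keeping a high upper endpoint and a lower endpoint that is not high, until the length is at most $\delta_1\le\mu/2$. By Step 2, the whole final interval is admissible, and its lower endpoint satisfies
$$q'\le q_k\le q'+\Theta^{O(1)}\delta_1.$$
The intermediate value theorem now gives (a).

At the lower endpoint, let $Y^\circ=Y+(1/q'-1/q_k)C$. Then $Y^\circ\in\mathcal Y$, and $\Phi(Y^\circ)\le\Phi(Y)+\delta$ for a suitable $\delta_1=\delta\,\Theta^{-O(1)}$. By Lemma 1, $Y$ minimizes $\Phi$ over a set containing $\mathcal Y$. Lemma 2 and $B\ge0$ then give (A4) for the matrix $P$ associated with $Y^\circ$.

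*Step 4: cost.* Order the basis with $c$ last. The Cholesky factor $A=LL^{\mathrm T}$ and its inverse are then diagonal apart from their last rows. Hence $L^{-1}(H-J)L^{-\mathrm T}$ is an arrowhead matrix. Its eigendecomposition yields $W$, $W^{-1}$ and $\det Y$ in $O(n^2)$ operations.

The output $P$ is the upper left block of $W^{-\mathrm T}W^{-1}$ minus a rank-one matrix, and that block has determinant $Y_{22}/\det Y$. So $Pc$, the diagonal of $P$, and $\det P$ cost $O(n^2)$ operations. Because $S$ is an arrowhead matrix, they determine $f_0(P)$ and $X(P)$. ∎

**Proof of Theorem 1.**

*Step 1: reduction to $\mathcal K$.* The reflection that equals $I$ on $\mathcal K$ and $-I$ on $\mathcal K^\perp$ fixes $c$ and commutes with $S$. By uniqueness, a solution of (1) is block diagonal, as is $\Sigma(\theta)$.

For block diagonal $\Sigma$ we have $p\in\mathcal K$, and $\Omega$ is block diagonal with second block $\Sigma-(S-\tau I)$. By Lemma 1 applied to $(S-\tau I,\ I/v)$, conditions (2) hold on $\mathcal K^\perp$ exactly when the second block of $\Sigma$ is the one in (5). Condition (3) is the last equation of (6). It remains to study (2) on $\mathcal K$.

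*Step 2: an equivalence.* Let $\Sigma\succ0$ and $\theta$ satisfy the first three equations of (6), with $p=\Sigma^{-1}c$. We claim that (2) holds if and only if, for some $(w,\omega)$, the matrix $Y$ in (A2) satisfies condition (ii) of Lemma 1.

Let $g=(\omega w-tc,\ \omega)$ be the last column of $Y-H$. Then $Y-H=(Z\oplus0)+gg^{\mathrm T}/\omega$, where
$$Z=\Sigma-S+\tau I+t(wc^{\mathrm T}+cw^{\mathrm T})-(\beta+k+t^2/\omega)C.$$
Thus $Y\succeq H$ if and only if $Z\succeq0$. The range of $Y-H$ is spanned by $g$ and the vectors $(Zx,0)$. From (A2),
$$(Y-J)Y^{-1}g=\begin{bmatrix}\omega w-tFp'\\\omega-(1+tw^{\mathrm T}p')/v\end{bmatrix},\qquad(Y-J)Y^{-1}\begin{bmatrix}x\\0\end{bmatrix}=\begin{bmatrix}FP'x\\w^{\mathrm T}P'x/v\end{bmatrix}.$$
If the first vector vanishes, then $w$ lies in the range of $F$. So $(Y-J)Y^{-1}(Y-H)=0$ is equivalent to
$$\omega w=tFp',\qquad v\omega=1+tw^{\mathrm T}p',\qquad FP'Z=0.\tag{A7}$$

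By (A3) and $X=r-1$, the first two equations give $v\omega(v\omega-1)=r(r-1)$. Their only solution with $\omega>0$ is
$$v\omega=r,\qquad tw=\tau\beta(vc-p).\tag{A8}$$
With these values,
$$Z=\Sigma-S+\tau I-\tau\beta(cp^{\mathrm T}+pc^{\mathrm T})+\big(2\tau\beta v-\beta-k-\tau\beta^2v/\alpha\big)C.$$

Now let $T=I-\beta cp^{\mathrm T}=(\Sigma-\beta C)P$. Then $T^{-1}=I+\alpha cp^{\mathrm T}$ and $Tc=(\beta/\alpha)c$. The definition of $\Omega$ can be written as
$$\Omega=\Sigma+\tau I-T^{-1}ST^{-\mathrm T}+(2\alpha+\alpha^2p^{\mathrm T}Sp)C.$$
Using $\beta^2/\alpha=\beta-\beta^2q$, we obtain
$$T\Omega T^{\mathrm T}=\Sigma-S+\tau I-\tau\beta(cp^{\mathrm T}+pc^{\mathrm T})+\beta^2\big(p^{\mathrm T}Sp-q+\tau|p|^2\big)C.$$
By the same identity, the equations for $r$ and $k$ in (6) make the two coefficients of $C$ equal. Hence $Z=T\Omega T^{\mathrm T}$.

It follows that $Z\succeq0$ if and only if $\Omega\succeq0$. Since $P'T=P$ commutes with $F$, we also have $FP'Z=0$ if and only if $F\Omega=0$. Finally, $Y\succeq J$ implies $F\succeq0$ by Lemma 2(a). Conversely, if $F\succeq0$, the Cauchy–Schwarz inequality gives
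$$ww^{\mathrm T}\preceq(t/\omega)^2(p'^{\mathrm T}Fp')\,F=(v-1/\omega)F,$$
so $Y\succeq J$. This proves the claim.

*Step 3: sufficiency.* Let $\theta$ be admissible and satisfy (6). Then $H\vee J$ satisfies (ii), so Step 2 gives (2) for $\Sigma(\theta)$. Together with (3), this proves optimality.

*Step 4: necessity.* Let $(\Sigma^{-1},v)$ solve (1), and define $q,r,k$ by (6). Then $0<q\le v$ and $r\ge1$. The matrix $Y$ given by (A2) and (A8) satisfies (ii). If $\theta$ is admissible, Lemma 1 gives $Y=H\vee J$, and so $\Sigma=\Sigma(\theta)$.

If $\beta v<1$, then $J\succ0$ and $\theta$ is admissible. Otherwise $q<1/\beta\le v$, and Lemma 3(a) provides an admissible $\hat k$ whose join $\hat Y$ lies in $\mathcal Y$. Let $\hat\Phi$ denote $\Phi$ with $\hat k$ in place of $k$.

The matrix $P$ minimizes $f_0$ over $\mathcal P$, and $B(X(P),r)=0$. Also $v\omega=r$ and $tw^{\mathrm T}p'=X(P)$, by (A7) and (A8). By Lemma 2(b), $Y$ minimizes $\hat\Phi$ over $\mathcal Y$. Thus $\hat\Phi(Y)\le\hat\Phi(\hat Y)$, and Lemma 1 forces $Y=\hat Y$.

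So $Y$ satisfies (ii) for both $k$ and $\hat k$. Subtracting the two product conditions gives $(k-\hat k)(Y-J)Y^{-1}c=0$. But
$$c^{\mathrm T}(Y-J)Y^{-1}c=1-(1/v-\beta)q'\ge1.$$
Hence $k=\hat k$, and $\theta$ is admissible.

The solution of (1) is unique and determines $\theta$ through (6), which gives the last assertion. ∎

**Proof of Corollary 1.** Take $W$ from Lemma 1. The columns $x$ of $W^{-\mathrm T}$ satisfy $Y^{-1}=\sum xx^{\mathrm T}$. Since $J$ is invertible, each satisfies $Hx=z\,vJx$ for some real $z$.

If $c^{\mathrm T}x=0$, the distinctness assumption forces $x$ to have a single nonzero coordinate. The row of $c$ then contradicts $b_i\ne0$ or $t\ne0$. So $c^{\mathrm T}x\ne0$, and the other rows show that $x$ is a multiple of
$$x(z)=\Big(c+\sum_{i<n}\frac{b_ie_i}{z-d_i+\tau},\ \frac tz\Big).$$
The row of $c$ reads $\psi(z)=0$. Independent columns give distinct zeros, and $\psi$ has at most $n+1$ zeros.

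Direct calculation gives $x(z)^{\mathrm T}Jx(z)=\psi'(z)/v$ and $x(z)^{\mathrm T}Hx(z)=z\psi'(z)$. The condition $\max\{h_i,j_i\}=1$ fixes the scale of each column. The formula follows because the first block of $Y^{-1}c$ is $(1+\alpha q)p$. ∎

**Proof of Theorem 2.** Let $\delta=(\varepsilon/\kappa)^{a}$ for a sufficiently large absolute constant $a$. The outer searches run over the rectangle
$$q\in[1/\kappa,\kappa],\qquad v-q\in[\delta,\kappa+\delta].$$

If $n>1$, then for Steps 3 and 4 of the algorithm we increase $|b_1|$ by $\delta$ and add $\delta I$ to $S_{\mathcal K}$. This keeps $S_{\mathcal K}$ a positive semidefinite arrowhead matrix. It changes $f_0$ on $\mathcal P$ by at most $2\delta(nv+\alpha v^2)$. Lemma 3(b) then applies throughout, with $\Theta=(\kappa/\varepsilon)^{O(1)}$. Candidates are scored with the original data.

*Step 1: the search over $r$.* Fix $(v,q)$. Let $P^\circ$ minimize the perturbed $f_0$ over $\mathcal P$, and put $r^\circ=1+X(P^\circ)$. Let $\Gamma=1+2\tau\alpha v^2$. Along a segment $P_\xi=(1-\xi)P+\xi P^\circ$ in $\mathcal P$, the function $\xi\mapsto X(P_\xi)$ is $\Gamma$-Lipschitz.

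Suppose a bisection step at $r$, with candidate $P$, discards $r^\circ$. Then $r$ lies between $1+X(P)$ and $r^\circ$, so $1+X(P_{\xi_0})=r$ for some $\xi_0\in[0,1]$. Let $\xi=\min\{1,\ \xi_0+\sqrt\delta/\Gamma\}$. By (A1), $B(X(P_\xi),r)\le\delta$. By (A4) and convexity,
$$f_0(P)\le f_0(P)-\xi\big(f_0(P)-f_0(P^\circ)\big)+2\delta.$$
Since $\xi\ge\sqrt\delta/\Gamma$, this gives $f_0(P)\le f_0(P^\circ)+2\Gamma\sqrt\delta$.

If $r^\circ$ is never discarded, then $|r-r^\circ|\le\sqrt\delta$ after $O(\ell)$ steps. Taking $Q=P^\circ$ in (A4) gives $f_0(P)\le f_0(P^\circ)+2\delta$.

In either case, some candidate is within $\delta'=\kappa^{O(1)}\sqrt\delta$ of the minimum over $\mathcal P$ for the original data.

*Step 2: the search over $(v,q)$.* Define
$$V(v,q)=\min_{\mathcal P}f_0-2\alpha q+\tau Mv+\sum_{i\ge n}\ \min_{0<x\le v}\{x(d_i-\tau)-\log x\}.$$
This is a partial minimum of $f$ over a convex set, so it is convex. By Theorem 1, its minimum is $\min f$, attained at some $(v_\gamma,q_\gamma)$. The rectangle contains $(v_\gamma+\delta,q_\gamma)$, where $V\le\min f+\tau M\delta$.

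On the set $\{1/(2\kappa)\le q\le v\le4\kappa\}$ we have $|V|\le\kappa^{O(1)}$. The upper bound follows by taking $P=qI$, and the lower bound from $P\preceq vI$. This set contains a $\delta/2$-neighborhood of the rectangle. By convexity, $V$ is $(\kappa^{O(1)}/\delta)$-Lipschitz on the rectangle.

Consider ternary search on a convex Lipschitz function that is read with error at most $\delta'$. Each step queries the two trisection points and discards the outer third next to the larger reading. If this discards a minimizer, convexity shows that the adjacent query has value within $2\delta'$ of the minimum. If no minimizer is discarded, the Lipschitz bound gives such a query after $O(\ell)$ steps. So the least reading is within $3\delta'$ of the minimum.

Minimizing over one coordinate of a rectangle preserves convexity and the Lipschitz bound, so this argument applies twice. The best candidate therefore satisfies
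$$f(P,v)\le\min f+\tau M\delta+9\delta'\le\min f+\varepsilon.$$
On $\{0\prec P\preceq3\kappa I\}$, the function $-\log\det P$ is $(3\kappa)^{-2}$-strongly convex. Hence $\|P-\Sigma_\gamma^{-1}\|_F^2\le18\kappa^2\varepsilon$.

*Step 3: cost.* There are $O(\ell^3)$ calls to Lemma 3(b), each using $O(\ell^2)$ arrowhead eigendecompositions. Projecting the data and computing the $b_i$ take $O(MN)$ operations. Directions with $d_i=0$ need not be formed, since there $b_i=0$ and $P$ equals $vI$. The sum in $V$ therefore costs $O(m)$ operations. ∎

**Proof of Proposition 1.** All $o(1)$ terms tend to zero in probability. Let $\nu=M\sigma_*^2/N$, so that $\tau=2\nu$.

*Step 1: the sample covariance matrix.* Let the columns of $U$ be the $K$ leading eigenvectors of $\Sigma_*$. The data matrix is $U\operatorname{diag}(l)^{1/2}\Xi+R$, where $U^{\mathrm T}R=0$ and $R^{\mathrm T}R/M\to\sigma_*^2I$.

Let $a_1,\dots,a_K$ be the images under $U$ of the left singular vectors of $\Xi$. Let $n_1,\dots,n_N$ be the images under $R(R^{\mathrm T}R)^{-1/2}$ of a matching full set of right singular vectors. These $K+N$ vectors are orthonormal. Setting $z_i=1$ and $a_i=0$ for $K<i\le N$, we obtain in operator norm
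$$S/\nu=\sum_{i\le N}z_i\phi_i\phi_i^{\mathrm T}+o(1),\qquad\phi_i=\frac{\sqrt{z_i-1}\,a_i+n_i}{\sqrt{z_i}}.$$
Since $S$ has rank at most $N$, it follows that $M/\Lambda=v_0+o(1)$, where $v_0=N/(\sigma_*^2D)$. In particular, $\Lambda\ge4\alpha$ with probability tending to one.

Write $c_i=a_i^{\mathrm T}c$. For any estimate whose vector $p$ is bounded in probability,
$$\mathcal G(\Sigma)/\nu=-\frac\vartheta4\sum_{i\le K}(a_i^{\mathrm T}p)^2+o(1).\tag{A9}$$

*Step 2: the undirected estimate.* Trace preservation gives $(M-N)/v\le\Lambda\le M/v$, so $v=v_0+o(1)$. Almost surely no $z_i$ equals $2$. Hence
$$p=v_0\Big(c-\sum_{z_i>2}\phi_i\phi_i^{\mathrm T}c\Big)+o(1).$$
Up to $o(1)$, therefore, $a_i^{\mathrm T}p$ equals $v_0c_i$ if $z_i<2$ and $v_0c_i/z_i$ if $z_i>2$.

*Step 3: the directed estimate.* In an eigenbasis of $S$, the diagonal entries of a feasible $P$ lie in $[0,v]$. Thus $\operatorname{tr}(PS)+\tau(Mv-\operatorname{tr}P)\ge v\Lambda$, and
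$$f\ge-\log\det P+v(\Lambda-2\alpha).$$
So (1) has a solution when $\Lambda\ge4\alpha$. Stationarity under a joint scaling of $(P,v)$ gives
$$M\ge v(\Lambda-2\alpha)+2\alpha\,p^{\mathrm T}Sp.$$
Therefore $v\le v_0+o(1)$ and $p^{\mathrm T}Sp/\nu\to0$. The latter implies $\phi_i^{\mathrm T}p\to0$ for all $i$.

By uniqueness and reflection symmetry, $p$ lies in the span of $c$ and the range of $S$. Hence $p=\xi\bar c+o(1)$ for a scalar $\xi$, where
$$\bar c=c-\sum_i\phi_i\phi_i^{\mathrm T}c,\qquad|\bar c|^2=\sum_ic_i^2/z_i\ge1/\max_iz_i.$$
The inequality $|p|^2\le v\,c^{\mathrm T}p$ gives $\xi^2\le v\xi+o(1)$, so $|\xi|\le v_0+o(1)$. Thus $|a_i^{\mathrm T}p|\le v_0|c_i|/z_i+o(1)$ for every $i\le K$.

*Step 4: expectations.* By (A9),
$$\frac{\mathcal G(\hat\Sigma)-\mathcal G(\Sigma_{\mathrm{UTM}})}M\ge\frac{\vartheta N}{4\sigma_*^2D^2}\sum_{i\le K:\ z_i<2}c_i^2(1-z_i^{-2})-o(1).$$
The left side is zero when $\Lambda<4\alpha$. Otherwise it is at least $-\text{const}\cdot(1+v^2)$, with
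$$v\le2M/\Lambda\le2M/\min\{\operatorname{tr}S,\tau\}.$$
For large $M$, the variable $N\operatorname{tr}S/\sigma_*^2$ stochastically dominates $\chi^2_{MN}$, so this upper bound has bounded fourth moment. The negative parts of the left side are therefore uniformly integrable. The main term on the right is bounded, so we may take expectations.

By rotational invariance of $\Xi$, we have $\mathrm E[c_i^2\mid z_1,\dots,z_K]=1/K$. This gives the stated bound. It is positive because $1<z_i<2$ with positive probability. ∎
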